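\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\operatorname{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\OM}{\textnormal{\textsc{OneMax}}}

\title{The Easiest Functions with Many Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among the pseudo-Boolean functions with a single global optimum, \OM{} is the easiest for the (1+1)~Evolutionary Algorithm. We ask which function is the easiest when $K$ optima are allowed.

We prove that for every radius $r=o(n)$, a Hamming ball of radius~$r$ is the easiest set of optima of its size, up to an additive $o(n)$ in the expected optimization time. This time is $\e n(\ln n-H_r)-cn+o(n)$, where $H_r$ is the harmonic number and $c=1.892\ldots$. The lower bound holds for all algorithms that use only standard bit mutation with rate~$1/n$.

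For polynomial $K$, the best possible time is a staircase. As many as $n^{1-\varepsilon}$ optima save only $o(n)$ iterations over \OM, and $n^{\alpha}$ optima, for non-integral~$\alpha$, save $(\e H_{\lfloor\alpha\rfloor}+o(1))n$. We locate each step up to a polylogarithmic factor. Finally, we show that balls of radius $\beta n$, $0<\beta<1/2$, are not the easiest sets of their size.
\end{abstract}

\section{Introduction}

How much faster can an evolutionary algorithm be if it may choose among many optimal solutions? For a single optimum the best case is well understood. Doerr, Johannsen and Winzen~\cite{DJW} proved that no function with a unique optimum is easier for the (1+1)~Evolutionary Algorithm ((1+1)~EA) than \OM. Sudholt~\cite{Sudholt} and Witt~\cite{Witt13} extended this to general mutation-based algorithms. Hwang, Panholzer, Rolin, Tsai and Chen~\cite{HPRTC} showed that the expected optimization time on \OM{} is $\e n\ln n-cn+O(\log n)$ with $c=1.89254\ldots$.

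As remarked in~\cite{DJW}, a function can therefore beat \OM{} only by having several optima. We study how many optima it needs, and where they should be placed. Let $T_f$ be the optimization time of the (1+1)~EA on $f\colon\{0,1\}^n\to\mathbb R$ and let
\[
T^*(n,K):=\min\{\E[T_f]\colon f\text{ has at most }K\text{ global optima}\}.
\]
He, Chen and Yao~\cite{HCY} gave a recursive construction of an easiest function for a \emph{given} set of optima. To our knowledge, the best choice of that set has not been studied.

\subsection{Lower Bounds via the Union Bound}

Several lower bounds are known to tolerate many optima. Building on~\cite{Witt06}, Antipov and Doerr~\cite{AD} showed that the $(\mu+\lambda)$~EA with small~$\mu$ needs $\Omega(n\log n)$ evaluations if $K\le 2^{n^{1-\varepsilon}}$. The closest result is due to Lehre and Sudholt~\cite{LS}. For constant $0<\delta<1$ and $K=\exp(o(n^\delta/\log n))$, they prove that with high probability $(1-\delta)n\ln n$ evaluations are necessary. Their bound holds for all unary unbiased algorithms, a larger class than ours. It is obtained by a union bound over the optima.

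This approach has a natural limit. A fixed point can be found within $\e n\ln(n/z)$ iterations with probability $\e^{-\Theta(z)}$. So even with sharp tail bounds, the union bound stops at $\e n\ln(n/\ln K)+O(n)$. For $K=\sqrt n$, it leaves open whether the additional optima save $\e n\ln\ln n$ iterations or next to nothing. The loss occurs because the union bound lets the algorithm aim at all optima simultaneously.

\subsection{Lower Bounds via Branching Runs}

To avoid this loss, we stop a run shortly before it can succeed and continue it several times independently. At the branching time, the search point is close to some optimum~$a$. A continuation that succeeds too early has not had the time to repair all bits that are wrong with respect to~$a$. It must end in another optimum, which happens to agree with the remaining wrong bits.

The algorithm has little influence on where these bits are. Thus a few optima, all close to~$a$, would have to cover many nearly random positions. A union bound over \emph{tuples} of optima shows that this is unlikely. In effect, each bit left unrepaired costs a factor of almost $n/z$ in the number of optima, where $z$ is the number of such bits. The plain union bound charges only a constant factor. Rerunning an algorithm from a common prefix is a device known from the forking lemma in cryptography~\cite{PS}.

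\subsection{Our Results}

Let $\OM_r(x):=\max\{|x|_1-r,0\}$. The minima of this function form a Hamming ball with $b(n,r):=\sum_{i\le r}\binom ni$ points. We show that for every $r=o(n)$, no function with at most $b(n,r)$ optima is easier than $\OM_r$ by more than $o(n)$ iterations (Corollary~\ref{cor:ball}).

Our main bound (Theorem~\ref{thm:main}) also covers values of $K$ between the sizes of two balls. Write $H_r:=\sum_{j=1}^r1/j$, with $H_0=0$. For constant $r\ge0$ and $\varepsilon>0$ we obtain
\[
T^*(n,K)=\e n\ln n-(c+\e H_r)n+o(n)\qquad\text{if }b(n,r)\le K\le n^{r+1-\varepsilon}.
\]
For $n^{\omega(1)}\le K\le2^{o(n)}$ we obtain, with Euler's constant~$\gamma$,
\[
T^*(n,K)=\e n\ln\frac n{\ln K}+\e n\ln\ln\frac n{\ln K}-(c+\e\gamma)n+o(n)
\]
(Corollary~\ref{cor:formula}). The second term is the one that the union bound misses.

Two constructions complement these bounds. First, the $r$-th step of the staircase comes slightly before the ball is complete: $\omega((n/\ln n)^r)$ optima suffice (Theorem~\ref{thm:early}). Second, the condition $r=o(n)$ cannot be dropped. For $r=\lfloor\beta n\rfloor$ with $0<\beta<1/2$, a union of smaller balls saves another $\Omega(n)$ iterations (Theorem~\ref{thm:exp}).

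\section{Potential Functions for Sets of Optima}

All functions are to be minimized. We write $d$ for the Hamming distance, $d(x,A):=\min_{a\in A}d(x,a)$, and $u^+:=\max\{u,0\}$. A \emph{mutation} flips the bits in a random set $S\subseteq\{1,\dots,n\}$, which contains each position independently with probability~$1/n$. A given singleton is drawn with probability
\[
p:=\frac1n\Big(1-\frac1n\Big)^{n-1},\qquad\frac1{\e n}\le p\le\frac1{\e(n-1)}.
\]
The (1+1)~EA starts in a uniformly random point $x^{(0)}$, unless stated otherwise. It mutates $x^{(t)}$ and accepts the offspring~$y$ as $x^{(t+1)}$ if $f(y)\le f(x^{(t)})$. Otherwise $x^{(t+1)}=x^{(t)}$. The optimization time $T_f$ is the first~$t$ for which $x^{(t)}$ is optimal.

A \emph{mutation-based algorithm} starts with some initial points. In each step it selects any point generated so far and mutates it. The selection rule is arbitrary and may even use knowledge of the optima.

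We use additive drift in both directions (\cite{HY}, see also \cite[Theorem~1]{HW}). It states that if a bounded non-negative process has conditional expected decrease at least (at most) one per step until it hits zero, then its expected hitting time is at most (at least) its initial value.

\subsection{The Ideal Potential Function}

The first part of the next lemma is the construction of~\cite{HCY}. The second part says that populations do not help in the best case.

\begin{lemma}\label{lem:ideal}
Let $n\ge2$ and $\emptyset\ne A\subseteq\{0,1\}^n$. There is a function $V\ge0$ that vanishes exactly on~$A$ and has the following properties.
\begin{itemize}
\item[(a)] The (1+1)~EA minimizing $V$ from $x$ has expected optimization time~$V(x)$.
\item[(b)] Every mutation-based algorithm with initial points $x_1,\dots,x_\mu$ needs in expectation at least $\min_iV(x_i)$ mutations to generate a point of~$A$.
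\end{itemize}
\end{lemma}

\begin{proof}
Let $y$ denote the offspring of~$x$. Put $V_0:=0$, and let $V_{i+1}(x):=0$ on~$A$ and $V_{i+1}(x):=1+\E[\min\{V_i(x),V_i(y)\}]$ elsewhere. By induction, this sequence is non-decreasing. It is bounded by $n^n$ because $\Pr[y\in A]\ge n^{-n}$. Its limit~$V$ satisfies $V(x)\ge1$ and $\E[(V(x)-V(y))^+]=1$ for $x\notin A$. Additive drift gives~(a).

For (b), let $v>0$ be the least $V$-value generated so far. The selected parent~$x$ has $V(x)\ge v$. So the expected decrease of~$v$ is $\E[(v-V(y))^+]\le1$.
\end{proof}

\subsection{The Time to Reach a Ball}

Sums of inverse drifts describe the optimization time on \OM{} very precisely~\cite{HW}. We use such a sum with a Poisson approximation of the drift. For earlier bounds on the time to reach a given \OM{} value, see~\cite{BDDV}.

For $\alpha\in[0,1]$, let $P$ and $P'$ count the points of a unit-rate Poisson process in $[0,\alpha]$ and $(\alpha,1]$, and let $s(\alpha):=\E[(P-P')^+]$. This representation shows that $s$ is non-decreasing and $2$-Lipschitz. Since $\Pr[P=1,P'=0]=\alpha/\e$ and $\E[P\,\mathbf 1_{P\ge2}]\le\alpha^2$, we have
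\begin{equation}\label{eq:s}
\alpha/\e\le s(\alpha)\le\min\{\alpha,\ \alpha/\e+\alpha^2\},
\qquad\text{hence}\qquad
\frac{\e n}j-\e^2\le\frac1{s(j/n)}\le\frac{\e n}j .
\end{equation}

At distance $z$ from a fixed point, a mutation reduces this distance by $D_z=U-U'$, with independent $U\sim\mathrm{Bin}(z,1/n)$ and $U'\sim\mathrm{Bin}(n-z,1/n)$. A Bernoulli and a Poisson variable of mean $1/n$ can be coupled with expected absolute difference at most~$1/n^2$. Therefore
\begin{equation}\label{eq:poisson}
\big|\E[D_z^+]-s(z/n)\big|\le1/n.
\end{equation}

We define
\[
G(z):=\sum_{j=1}^z\frac1{s(j/n)},\qquad\tau(n,r):=G(\lfloor n/2\rfloor)-G(r).
\]
By~\eqref{eq:s},
\begin{equation}\label{eq:log}
G(z)-G(z')=\e n\ln(z/z')+O(n)\qquad\text{for }1\le z,z'\le n.
\end{equation}
The function $\psi(\alpha):=\e/\alpha-1/s(\alpha)$ is continuous on $(0,1]$ with values in $[0,\e^2]$. So its Riemann sums converge, and for $r=o(n)$ we get
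\begin{equation}\label{eq:tau}
\tau(n,r)=\e n(\ln n-H_r)-cn+o(n),\qquad c:=\e\ln2-\e\gamma+\int_0^{1/2}\psi(\alpha)\,d\alpha.
\end{equation}
The case $r=0$ of our results shows that $c$ is the constant of~\cite{HPRTC}.

\begin{lemma}\label{lem:upper}
Let $\emptyset\ne C\subseteq\{0,1\}^n$ and $f(x):=(d(x,C)-r)^+$. Let $\bar z$ be an integer with $\max\{r,n/4\}\le\bar z\le n$ and $\E[d(x^{(0)},C)]\le\bar z+1$. Then
\[
\E[T_f]\le G(\bar z)-G(r)+O(\sqrt n).
\]
In particular, $\E[T_{\OM_r}]\le\tau(n,r)+O(\sqrt n)$ for $r\le n/2$.
\end{lemma}

\begin{proof}
For $z>r$ let $h(z):=\E[\min\{D_z^+,z-r\}]$. This function is non-decreasing and at least $z/(\e n)$. We use the potential $g(d(x,C))$, where $g(z):=\sum_{j=r+1}^z1/h(j)$. At distance $z>r$, consider a nearest point of~$C$. The potential drops by at least $\min\{D_z^+,z-r\}/h(z)$, so its drift is at least one. Thus $\E[T_f]\le\E[g(d(x^{(0)},C))]$.

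By~\eqref{eq:s}, $1/h(j)-1/s(j/n)\le\e^2$ for all $j>r$. For $j>r+\sqrt n$, the truncation in~$h$ costs at most $\E[U^3]/n=O(1/n)$. For these~$j$, \eqref{eq:poisson} gives $1/h(j)-1/s(j/n)\le O(n/j^2)$. Summing up,
\[
g(z)\le G(\bar z)-G(r)+4\e(z-\bar z)^++O(\sqrt n).
\]
Each bit changes $d(x^{(0)},C)$ by at most one. So this variable has variance $O(n)$, and the claim follows.
\end{proof}

\section{Small Balls are the Easiest Sets of Optima}\label{sec:main}

In this section we prove the matching lower bound. All implied constants in the theorem and its proof are absolute.

\begin{theorem}\label{thm:main}
Let $r\ge0$ be an integer such that $L:=\ln\frac n{r+1}$ exceeds a sufficiently large absolute constant. Let $A\subseteq\{0,1\}^n$ satisfy
\[
1\le|A|\le\Big(\frac n{(r+1)L^{40}}\Big)^{r+1}.
\]
Then every mutation-based algorithm with at most $2^{\sqrt n}$ uniformly random initial points needs in expectation at least $\tau(n,r)-O(n/L)$ mutations to generate a point of~$A$.
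\end{theorem}

Note that the exponent is $r+1$. Up to the factor $L^{40}$ per bit, the set $A$ may be as large as the \emph{next} ball. Before proving the theorem, we derive the results announced in the introduction.

\begin{corollary}\label{cor:ball}
Let $r=o(n)$ and $L=\ln\frac n{r+1}$. Every function $f$ with at most $b(n,r)$ global optima satisfies
\[
\E[T_f]\ge\tau(n,r)-O\Big(\frac{n\ln L}L\Big)\ge\E[T_{\OM_r}]-o(n).
\]
\end{corollary}

\begin{proof}
The second inequality is Lemma~\ref{lem:upper}. For $r=0$, the first is Theorem~\ref{thm:main}. For $r\ge1$ we have $\ln b(n,r)\le r\ln(\e n/r)\le r(L+2)$. Let $\theta:=50\ln(L)/L$ and $r':=\lfloor(1+\theta)r\rfloor$. Then $L':=\ln\frac n{r'+1}$ lies in $[L-1,L]$, and for large~$L$
\[
(r'+1)(L'-40\ln L')\ge(1+\theta)r(L-1-40\ln L)\ge r(L+2).
\]
So Theorem~\ref{thm:main} applies with~$r'$. By~\eqref{eq:s}, $\tau(n,r)-\tau(n,r')\le\e n\theta$.
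\end{proof}

\begin{corollary}\label{cor:formula}
\begin{itemize}
\item[(a)] If $r\ge0$ and $\varepsilon>0$ are constant and $b(n,r)\le K\le n^{r+1-\varepsilon}$, then $T^*(n,K)=\e n\ln n-(c+\e H_r)n+o(n)$.
\item[(b)] If $n^{\omega(1)}\le K\le2^{o(n)}$ and $\Lambda:=\ln(n/\ln K)$, then $T^*(n,K)=\e n(\Lambda+\ln\Lambda)-(c+\e\gamma)n+o(n)$.
\end{itemize}
\end{corollary}

\begin{proof}
Part~(a) combines Lemma~\ref{lem:upper}, Theorem~\ref{thm:main} and~\eqref{eq:tau}.

For~(b), choose $r$ with $b(n,r)\le K<b(n,r+1)$. Then $r\to\infty$ and $r=o(n)$. By Corollary~\ref{cor:ball} and Lemma~\ref{lem:upper},
\[
\tau(n,r+1)-o(n)\le T^*(n,K)\le\tau(n,r)+o(n),
\]
and the two values of $\tau$ differ by at most $\e n/(r+1)=o(n)$. Moreover, $\ln K=(1+o(1))r\ln(n/r)$, which gives $\ln(n/r)=\Lambda+\ln\Lambda+o(1)$. Now apply~\eqref{eq:tau} with $H_r=\ln r+\gamma+o(1)$.
\end{proof}

For the rest of this section let $k:=r+1=n\e^{-L}$ and $K:=|A|\le(\e^LL^{-40})^k$. We consider a run of the (1+1)~EA on an \emph{arbitrary} function, started in a fixed point with
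\begin{equation}\label{eq:far}
d(x^{(0)},A)\ge n/2-n/L.
\end{equation}
Let $T$ be the first time with $x^{(T)}\in A$. The run continues after time~$T$. We use the parameters
\[
m:=\lceil L\rceil,\qquad\rho:=\lceil kL^6\rceil,\qquad w:=\lceil kL^{14}\rceil
\]
and the three times
\begin{align*}
t_1&:=\lfloor G(\lfloor n/2\rfloor)-G(\rho)-20n/L\rfloor,\\
t_0&:=t_1-\lfloor\e n(L-18\ln L)\rfloor,\\
t_2&:=t_1+\lceil7\e n\ln L\rceil.
\end{align*}
By~\eqref{eq:log}, $t_1=\e n(L-6\ln L)+O(n)$. Hence $0<t_0<t_1<t_2\le3nL$.

\subsection{Marking the Wrong Bits}

The algorithm can create wrong bits on purpose, and it can shift a wrong bit to another position by a two-bit flip. We therefore keep track of a subset of the wrong bits over which it has little control.

Fix $a\in A$. A position $i$ is an \emph{error} at time~$t$ if $x^{(t)}_i\ne a_i$. We call $a$ \emph{lost} at time $t\ge t_0$ if there were more than $n/L^3$ errors at some time in $[t_0,t]$. At time $t_0$ we put one \emph{mark} on every error. If the mutation of $x^{(t)}$, $t\ge t_0$, flips the set~$S$, then the marks change as follows.
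\begin{itemize}
\item[(M1)] If $S=\{i\}$, then the mark on $i$, if any, is erased.
\item[(M2)] If $a$ is not lost, $|S|\ge2$, $S$ contains exactly one error~$i$, and the offspring is accepted, then the mark on~$i$, if any, moves to $\min(S\setminus\{i\})$.
\item[(M3)] If $a$ is not lost and $S$ contains at least two errors, then all marks in $S$ are erased.
\end{itemize}
Nothing else changes. Rules (M1) and (M3) also apply when the offspring is rejected. Marks keep their identity when they move, and they are \emph{alive} until they are erased. Every $a\in A$ has its own marks, and all of them are determined by the same run.

The marks of~$a$ have the following properties, where probabilities refer to one step and are conditional on the past.
\begin{itemize}
\item[(P1)] The living marks occupy distinct positions. As long as $a$ is not lost, these positions are errors.
\item[(P2)] Any $j$ given living marks all survive with probability at most $1-jp$.
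\item[(P3)] A given mark is erased with probability at most $(1+O(L^{-3}))/(\e n)$.
\item[(P4)] At most one mark moves. A given mark moves into a given set $W$ of positions with probability at most $|W|/n^2$.
\end{itemize}
Indeed, (P1) follows by induction, since (M2) moves a mark to a newly created error. Rule (M1) gives (P2). Rules (M1) and (M3) erase a given mark with probability at most $p+(n/L^3)/n^2$, which gives (P3). For (P4), the set $S$ has to contain the position of the mark and another position in~$W$.

\subsection{No Optimum is Approached Too Fast}

With each $a\in A$ we associate two processes. The first is $d(x^{(t)},a)$. The second equals $d(x^{(t)},a)$ for $t\le t_0$ and counts the living marks of~$a$ for $t\ge t_0$. Let $\widehat G(z):=G(\max\{z,\rho\})$. We call the run \emph{regular} if each of these $2K$ processes $(Z_t)$ satisfies
\begin{equation}\label{eq:regular}
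\widehat G(Z_t)-\widehat G(Z_{t'})\le t'-t+2n/L\qquad\text{for all }0\le t\le t'\le t_2.
\end{equation}
Since $\rho$ is much larger than $\ln K$, a plain union bound suffices for this part of the analysis. We combine it with an exponential moment argument in the manner of Hajek~\cite{Hajek}.

\begin{lemma}\label{lem:regular}
The run is regular with probability at least $1-L^{-2}$.
\end{lemma}

\begin{proof}
Fix one of the processes and condition on the run up to time~$t$. Let $z:=Z_t$, $\xi:=(Z_t-Z_{t+1})^+$, and $Y:=\widehat G(z)-\widehat G(z-\xi)$. Then $\widehat G(Z_t)-\widehat G(Z_{t+1})\le Y$. We claim that for $\lambda:=\rho/(nL^3)$,
\begin{equation}\label{eq:mgf}
\E[\e^{\lambda Y}]\le\exp\big(\lambda(1+O(L^{-3}))\big).
\end{equation}
If $z\le\rho$, then $Y=0$. So let $z>\rho$. We have
\[
\E[\xi]\le(1+O(L^{-3}))\,s(z/n).
\]
For distances this follows from \eqref{eq:poisson} and $s(z/n)\ge\rho/(\e n)$. For marks it follows from (P3) and~\eqref{eq:s}. In both cases, $\xi$ is at most the number of flipped bits among $z$ given positions. Hence $\Pr[\xi\ge j]\le(z/n)^j/j!$ and $\E[\xi^3\e^\xi]=O(z/n)$.

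Let $z':=\max\{z-\xi,\rho\}$. Then $Y\le\xi/s(z'/n)$ and $z\le(1+\xi)z'$. By~\eqref{eq:s} and the Lipschitz property of~$s$,
\[
Y\le\frac\xi{s(z/n)}+\frac{2\e^2n\xi^2}{z\rho},\qquad
Y\le\frac{\e n\xi}\rho,\qquad
Y\le\frac{\e n\xi(1+\xi)}z.
\]
The first bound gives $\E[Y]\le1+O(L^{-3})$. The second gives $\lambda Y\le\xi$. Multiplying the second and the third gives $\E[Y^2\e^{\lambda Y}]=O(n/\rho)$. Now \eqref{eq:mgf} follows from $\e^u\le1+u+u^2\e^u$ for $u\ge0$ and from $\lambda n/\rho=L^{-3}$.

Fix $t\le t'\le t_2$ and note that $O(L^{-3})(t'-t)\le n/L$. We iterate~\eqref{eq:mgf} and apply Markov's inequality. This shows that \eqref{eq:regular} fails for this pair with probability at most $\e^{-\lambda n/L}\le\e^{-kL^2}$. There are $2K\le2\e^{kL}$ processes and at most $n^4$ pairs. Distinguishing $k\le\sqrt n$ and $k>\sqrt n$, we see that $kL^2\ge(\ln n)^2/4$. So the total failure probability is at most $\e^{-kL^2/2}\le L^{-2}$.
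\end{proof}

We call the run up to time $t_1$, including its mutations, the \emph{trunk}. Let $a^*\in A$ be a point nearest to $x^{(t_1)}$, with ties broken in a fixed way.

\begin{lemma}\label{lem:local}
In a regular run, $T>t_1$, and more than $\rho$ marks of $a^*$ are alive at time~$t_1$. If moreover $T\le t_2$, then $d(x^{(T)},a^*)\le w$ and $a^*$ is not lost at time~$T$.
\end{lemma}

\begin{proof}
By \eqref{eq:far} and~\eqref{eq:s}, each process has $\widehat G(Z_0)\ge G(\lfloor n/2\rfloor)-11n/L$. So \eqref{eq:regular} gives $\widehat G(Z_t)>G(\rho)$, that is, $Z_t>\rho$, for all $t\le t_1$. This proves the first statement.

By \eqref{eq:regular} and~\eqref{eq:log}, all $a\in A$ and $t\le t'\le t_2$ satisfy
\begin{equation}\label{eq:back}
d(x^{(t)},a)=O\Big(\max\{d(x^{(t')},a),\rho\}\,\e^{(t'-t)/(\e n)}\Big).
\end{equation}
Suppose that $T\le t_2$ and let $a':=x^{(T)}$. For $t_1\le t\le T$, \eqref{eq:back} with $t'=T$ gives $d(x^{(t)},a')=O(\rho L^7)\le w/3$. By the choice of~$a^*$, also $d(x^{(t_1)},a^*)\le w/3$. The triangle inequality yields $d(x^{(t)},a^*)\le w\le n/L^3$ for $t_1\le t\le T$. For $t_0\le t\le t_1$, \eqref{eq:back} with $t'=t_1$ gives
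\[
d(x^{(t)},a^*)=O(w\,\e^LL^{-18})=O(n/L^4)\le n/L^3.\qedhere
\]
\end{proof}

\subsection{The Optima Cannot Cover the Surviving Marks}

We now come to the central step. For a set $X$ of marks of~$a^*$, let $F(X)$ be the event that at some time $t\in[t_1,t_2]$
\begin{itemize}
\item $x^{(t)}\in A$ and $d(x^{(t)},a^*)\le w$,
\item $a^*$ is not lost, and
\item at least $k$ marks of $a^*$ outside $X$ are alive.
\end{itemize}
We call the trunk \emph{good} if there is a set $X$ with $|X|\le mk$ and $\Pr[F(X)\mid\text{trunk}]\le L^{-2}$. Otherwise it is \emph{bad}.

\begin{lemma}\label{lem:branch}
The trunk is bad with probability at most $L^{-2}$.
\end{lemma}

\begin{proof}
Generate the trunk. Then generate, one after the other, $m$ conditionally independent continuations from time $t_1$ to time~$t_2$. We call them \emph{branches}. Each branch starts with its own copy of the marks present at time~$t_1$. Let $j:=mk$.

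\emph{Step 1: marks rarely meet a fixed small set.} Fix $a\in A$ and a set $W$ of at most $mw$ positions. Let $Q(a,W)$ be the event that there are $j$ marks of~$a$ that are alive at time~$t_1$ and each of which lies in $W$ at some time in the trunk or in some branch. We claim that
\begin{equation}\label{eq:Q}
\Pr[Q(a,W)]\le(\e^{-L}L^{34})^j.
\end{equation}

Condition on the run up to time $t_0$ and name the marks by their initial positions. The rest of the experiment is a sequence of
\[
u:=(t_1-t_0)+m(t_2-t_1)=O(nL\ln L)
\]
steps, each with a fresh mutation. If $Q(a,W)$ occurs, then it has a witness of the following form. The witness consists of a set $J$ of $j$ marks that survive the trunk and, for each $\ell\in J\setminus W$, a step in which $\ell$ moves into~$W$. By (P4), these steps are distinct.

Fix a possible witness. Given the past, each of the specified moves has probability at most $|W|/n^2$. There are at least $t_1-t_0-j$ other steps in the trunk. By (P2), all of $J$ survives such a step with conditional probability at most $1-jp$. Since $jp\le1$, the witness occurs with probability at most
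\[
\Big(\frac{|W|}{n^2}\Big)^{|J\setminus W|}(1-jp)^{t_1-t_0-j}\le\Big(\frac{|W|}{n^2}\Big)^{|J\setminus W|}q^j,
\qquad q:=\e^{1-p(t_1-t_0)}.
\]
There are at most $n$ marks. Summing over all witnesses gives
\begin{align*}
\Pr[Q(a,W)]&\le q^j\sum_{|J|=j}\ \prod_{\ell\in J}\Big(\mathbf 1_{\ell\in W}+\frac{u|W|}{n^2}\Big)\\
&\le\frac{q^j}{j!}\Big(|W|+\frac{u|W|}n\Big)^j
\le\Big(\e q\,\frac wk\,\Big(1+\frac un\Big)\Big)^j.
\end{align*}
Here $q=O(\e^{-L}L^{18})$, $w/k=O(L^{14})$, and $1+u/n=O(L\ln L)$. This proves~\eqref{eq:Q}.

\emph{Step 2: a bad trunk produces such a set from few optima.} Let $X_0:=\emptyset$. We say that branch $i$ \emph{succeeds} if all earlier branches succeeded and $F(X_{i-1})$ occurs in it. In this case, consider the first time at which the conditions of $F(X_{i-1})$ hold. Let $a_i\in A$ be the search point at this time. Let $X_i$ consist of $X_{i-1}$ and of $k$ further marks of~$a^*$ that are alive at this time. By (P1), these $k$ marks lie on positions in which $a_i$ and $a^*$ differ.

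Given a bad trunk and the success of all earlier branches, a branch succeeds with probability more than~$L^{-2}$. So given a bad trunk, all branches succeed with probability at least~$L^{-2m}$. Suppose they do, and let $W$ be the set of positions in which at least one $a_i$ differs from~$a^*$. Then $|W|\le mw$, and the $j$ marks in $X_m$ show that $Q(a^*,W)$ occurs.

The pair $(a^*,W)$ is determined by $(a^*,a_1,\dots,a_m)\in A^{m+1}$. Thus \eqref{eq:Q} and a union bound over these tuples yield
\[
\Pr[\text{the trunk is bad}]\cdot L^{-2m}\le K^{m+1}(\e^{-L}L^{34})^{mk}.
\]
Finally, $K\le\e^{km}$ and $K^m\le(\e^LL^{-40})^{mk}$. Hence the trunk is bad with probability at most $(L^2\e^kL^{-6k})^m\le L^{-2}$.
\end{proof}

\subsection{Waiting for the Marks to Disappear}

By the last three lemmas, the run will hardly reach $A$ while more than $r$ marks outside a small exceptional set are alive. It remains to estimate how long this lasts.

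\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that a run satisfying~\eqref{eq:far} has
\begin{equation}\label{eq:goal}
\E[T]\ge\tau(n,r)-O(n/L).
\end{equation}

Condition on a good trunk in which more than $\rho$ marks of $a^*$ are alive at time~$t_1$. Choose $X$ as in the definition of a good trunk, and choose $\rho-mk$ living marks of $a^*$ outside~$X$. For $t\ge t_1$, let $N_t$ count those of them that are alive at time~$t$. Let $\sigma$ be the first time $t\ge t_1$ with $N_t\le r$ or $t=t_2$.

We use the potential $\Phi(z):=\e n\sum_{i=k}^z1/i$, which vanishes for $z\le r$. Suppose that $\xi$ out of $z\ge k$ marks are erased in one step. Since $1/(z-i)\le(1+i)/z$ for $0\le i<z$,
\[
\Phi(z)-\Phi(z-\xi)\le\frac{\e n}z\Big(\xi+\binom\xi2\Big).
\]
We have $\E[\binom\xi2]\le z^2/n^2$ and $z\le\rho\le n/L^3$. Together with (P3), this bounds the drift of $\Phi(N_t)$ by $1+O(L^{-3})$. Optional stopping gives
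\[
(1+O(L^{-3}))\,\E[\sigma-t_1\mid\text{trunk}]\ge\Phi(\rho-mk)-\E[\Phi(N_\sigma)\mid\text{trunk}].
\]
By~\eqref{eq:s} and $mk/\rho=O(L^{-5})$, the first term on the right is at least $G(\rho)-G(r)-O(n/L)$. For the second term, note that $\Phi(N_\sigma)=\Phi(N_{t_2})\le\e nN_{t_2}/k$. By (P2), the expectation of $N_{t_2}$ is at most $\rho(1-p)^{t_2-t_1}\le\rho L^{-7}$. So the second term is $O(n/L)$. Since $\sigma-t_1=O(n\ln L)$, we conclude that
\begin{equation}\label{eq:sigma}
\E[\sigma\mid\text{trunk}]\ge t_1+G(\rho)-G(r)-O(n/L)=\tau(n,r)-O(n/L).
\end{equation}
For all other trunks put $\sigma:=t_2$. Then \eqref{eq:sigma} holds as well, because $G(\rho)-G(r)\le\e n(1+\ln(\rho/k))\le t_2-t_1$.

If the run is regular, the trunk is good, and $T<\sigma$, then $F(X)$ occurs by Lemma~\ref{lem:local}. With Lemmas~\ref{lem:regular} and~\ref{lem:branch} we obtain $\Pr[T<\sigma]\le3L^{-2}$. Therefore $\E[T]\ge\E[\sigma]-3L^{-2}t_2$, and \eqref{eq:goal} follows from $t_2\le3nL$.

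Now apply \eqref{eq:goal} to the (1+1)~EA on the function $V$ of Lemma~\ref{lem:ideal}. This shows that $V(x)\ge\tau(n,r)-O(n/L)$ whenever $d(x,A)\ge n/2-n/L$. By Hoeffding's inequality, some initial point violates this condition with probability at most
\[
2^{\sqrt n}K\e^{-2n/L^2}\le\e^{-n/L^2}\le L^{-2},
\]
where we used $\ln K\le nL\e^{-L}$ and $L\le\ln n$. Since $\tau(n,r)=O(nL)$, Lemma~\ref{lem:ideal}(b) completes the proof.
\end{proof}

\section{Where Balls Can Be Improved}

We give two constructions that show the limits of the results above.

\subsection{The Steps Come Before the Ball is Complete}

For constant $r\ge1$, Theorem~\ref{thm:main} with radius $r-1$ shows that about $(n/\ln^{40}n)^r$ optima are necessary to achieve the time $\tau(n,r)+o(n)$. The ball uses $\Theta(n^r)$ optima. By the next theorem, the exponent $40$ cannot be replaced by any constant less than one.

\begin{theorem}\label{thm:early}
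If $r\ge1$ is constant and $K=\omega((n/\ln n)^r)$, then $T^*(n,K)\le\tau(n,r)+o(n)$.
\end{theorem}

\begin{proof}
Choose a set $W$ of $\min\{n,\lfloor K^{1/r}\rfloor-1\}=\omega(n/\ln n)$ positions. Let $A$ consist of the strings that have at most $r$ one-bits, all of them in~$W$. Then $|A|\le(|W|+1)^r\le K$. By Lemma~\ref{lem:ideal}, it suffices to give a mutation-based algorithm with one uniformly random initial point that reaches~$A$ in the claimed time.

In the first phase, we run the (1+1)~EA on \OM{} until at most $z_0:=\lceil\sqrt n\rceil$ one-bits are left. By Lemma~\ref{lem:upper}, this takes expected time at most $\tau(n,z_0)+O(\sqrt n)$. With probability $1-o(1)$, the phase starts with more than $z_0$ one-bits and none of its mutations flips more than $z_0/2$ bits. In this case at least $z_0/2$ one-bits are left.

In the second phase we accept only two kinds of mutations. A \emph{removal} flips a single one-bit. A \emph{transport} flips exactly one one-bit outside $W$ and one zero-bit in~$W$, and we regard this as moving the one-bit. The phase ends when at most $r$ one-bits are left. Its length is a sum of independent geometric variables with success probabilities $jp$, one for each number~$j>r$ of one-bits that occurs. Its mean is thus at most
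\[
\e n(H_{z_0}-H_r)=G(z_0)-G(r)+O(\sqrt n),
\]
and its variance, given the starting point, is $O(n^2)$. If the phase starts with at least $z_0/2$ one-bits, the mean is $(\e/2-o(1))n\ln n$. By Chebyshev's inequality, with probability $1-o(1)$ there are at least $n\ln n$ steps without a removal.

Each one-bit is removed with probability $p$ per step, whatever its position. Hence we may condition on which one-bit is removed at which time. In every other step, a given one-bit outside $W$ is then transported with probability at least $(|W|-z_0)/(\e n^2)=\omega(1/(n\ln n))$. So with probability $1-o(1)$, all $r$ remaining one-bits end in~$W$, and we have reached~$A$. Otherwise we remove them in an expected number of $O(n)$ further steps, which adds $o(n)$ to the total expectation.
\end{proof}

\subsection{Large Balls are Not the Easiest Sets of Optima}

With exponentially many optima, it pays to spend some of them on shortening the initial distance.

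\begin{theorem}\label{thm:exp}
For every $0<\beta<1/2$ there is an $\varepsilon>0$ such that the following holds for large $n$ and $r=\lfloor\beta n\rfloor$. Every function $f$ whose optima form a Hamming ball of radius~$r$ satisfies
\[
\E[T_f]\ge T^*(n,b(n,r))+\varepsilon n.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:regular} holds for runs on arbitrary functions. We apply it with $k=1$ and $L=\ln n$ to the set that contains only the center of the ball. With probability $1-o(1)$, \eqref{eq:far} holds and the run is regular. Then \eqref{eq:regular} shows that distance~$r$ is not reached before time $\tau(n,r)-13n/L$. Since $\tau(n,r)=O(n)$, we get $\E[T_f]\ge\tau(n,r)-o(n)$.

Let $B$ be a large constant. Let $C$ be the set of strings that are constant on each of $\lfloor n/B\rfloor$ disjoint blocks of length~$B$ and zero elsewhere. The second and fourth moments of the binomial distribution and H\"older's inequality give $\E|\mathrm{Bin}(B,\frac12)-\frac B2|\ge\sqrt B/4$. Hence, for large~$n$,
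\[
\E[d(x^{(0)},C)]\le\frac n2-\Big\lfloor\frac nB\Big\rfloor\frac{\sqrt B}4\le\bar z:=\Big\lfloor\frac n2-\frac n{5\sqrt B}\Big\rfloor.
\]
Let $\vartheta:=(1-\beta)/\beta>1$. For $1\le i\le r$ we have $\binom ni\ge\vartheta\binom n{i-1}$ and thus $b(n,i)\ge\vartheta\,b(n,i-1)$. Put $r':=r-\lceil n\ln2/(B\ln\vartheta)\rceil$. Then the function $(d(x,C)-r')^+$ has at most $2^{n/B}b(n,r')\le b(n,r)$ optima.

For large $B$ we have $r'\ge r/2$ and $\bar z\ge\max\{r,n/4\}$. By~\eqref{eq:s}, all increments of $G$ are at least one, and those above $r/2$ are $O(1/\beta)$. Lemma~\ref{lem:upper} gives
\[
T^*(n,b(n,r))\le G(\bar z)-G(r')+O(\sqrt n)\le\tau(n,r)-\frac n{5\sqrt B}+\frac{c_\beta n}B+o(n),
\]
where $c_\beta$ depends only on~$\beta$. Choosing $B$ large enough proves the claim.
\end{proof}

\section{Discussion and Outlook}

Up to $o(n)$ iterations, the extremal property of \OM{} found in~\cite{DJW} is the case $r=0$ of a statement about all Hamming balls of sublinear radius. In this range, the best use of additional optima is to excuse the last few wrong bits. For polynomial~$K$, each excused bit requires almost $n$ times as many optima.

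Our results determine $T^*(n,K)$ up to $o(n)$ for all $K=2^{o(n)}$, with one exception. For constant~$r\ge1$ and $K$ between roughly $(n/\ln^{40}n)^r$ and $(n/\ln n)^r$, they only confine it to an interval of length $(\e/r+o(1))n$. We have not optimized the exponent~$40$, and we conjecture that the transition takes place at $K=\Theta((n/\ln n)^r)$.

For $K=2^{\Theta(n)}$, Theorem~\ref{thm:exp} rules out the ball, but we do not know the best set of optima. It would also be interesting to extend the branching argument to all unary unbiased algorithms, which would sharpen the bound of~\cite{LS} in its full generality.

\end{document}
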